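\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\begin{center}
{\LARGE\bfseries Heavy Tails and the Critical Window\\[2pt] of Sparse Recovery\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How heavy can the entries of a random measurement matrix be before $\ell_1$ minimization notices? We consider a vector of length $n$ with a fixed proportion of nonzero coordinates, with or without a positivity constraint. The matrix has independent entries from a fixed symmetric law of variance one, with a finite moment of some order above two. For Gaussian entries, the probability of recovery follows a normal curve across a window of order $\sqrt n$ measurements. We prove that the recovery probabilities agree with the Gaussian ones up to $o(1)$, uniformly in the number of measurements, if and only if the entries satisfy $t^3\Pp(|\xi|>t)\to0$. A tail asymptotic to $ct^{-3}$ preserves the shape and width of the curve but moves it by an explicit positive multiple of $\sqrt n$. A tail asymptotic to $ct^{-\alpha}$ with $2<\alpha<3$ costs an explicit positive multiple of $n^{2-\alpha/2}$ extra measurements. The proof turns recovery into a constrained matrix game and compares its value with a Gaussian value below the scale of fluctuations. It then shows that a large entry acts by lengthening its column.
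\end{abstract}

\section{The transition and its window}\label{sec:main}

Donoho and Tanner solved millions of random linear programs to test whether sparse recovery depends on the law of the measurements \cite{DT}. At equal dimensions they compared the success frequency of each ensemble with the Gaussian frequency. They found small discrepancies that decayed with the size of the problem, and they asked for a description of the universality class. One can ask this about the position of the transition, which is of order $n$. One can also ask it about the success probabilities themselves. The second question requires locating the transition to within $o(\sqrt n)$.

For Gaussian matrices the position is given by face counts of projected polytopes \cite{DTfaces}, or equivalently by the statistical dimension of a cone \cite{ALMT}. Goldstein, Nourdin and Peccati proved that the profile in the window is normal \cite{GNP}. Bayati, Lelarge and Montanari \cite{BLM} and Oymak and Tropp \cite{OT} proved universality of the position, to within $o(n)$, for classes of matrices with independent entries. A recent criterion treats structured matrices \cite{Proj}.

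Our starting point is a result on games. Zhou found the limiting probability that a nearly square random matrix game has positive value, throughout its critical window and for every symmetric law of finite positive variance \cite[Section 7.1]{Zhou}. That is a feasibility problem for an orthant. It suggests that two moments might also determine the window of sparse recovery. We show that they do not, and that the boundary lies at a cubic tail.

Throughout, $\xi$ has a fixed symmetric law with $\E\xi^2=1$, and $Z$ is standard normal. Let $A_m$ consist of the first $m$ rows of an infinite array of independent copies of $\xi$ with $n$ columns. Let $x^\star\in\R^n$ be deterministic, with $k$ nonzero coordinates. We assume that $\rho=k/n$ has a limit in $(0,1)$. The signed program minimizes $\|x\|_1$ subject to $A_mx=A_mx^\star$. The nonnegative program has $x^\star\ge0$ and adds the constraint $x\ge0$. Put $q=2$ for the first and $q=1$ for the second. Let $N_n$ be the least $m$ for which $x^\star$ is the unique minimizer. Recovery from $m$ measurements has probability $\Pp(N_n\le m)$.

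The function
\[
 F(t)=\rho(1+t^2)+q(1-\rho)\,\E(Z-t)_+^2\qquad(t\ge0)
\]
has $F'(0)<0$ and $2\rho\le F''\le2$. Let $\lambda>0$ be its minimizer, and set
\[
 \psi=F(\lambda)<1,\qquad m_n=n\psi,\qquad
 \kappa=q\,\E(Z-\lambda)_+^2,\qquad
 \varsigma^2=(1-\rho)\kappa(1+\lambda^2-\kappa)>0 .
\]
The entry law enters through
\begin{equation}\label{eq:shift}
 \Lambda(\tau)=F\!\left(\frac{\lambda}{\sqrt{1+\tau^2}}\right)-F(\lambda),
 \qquad
 \Delta_n=n\,m_n\,\E\,\Lambda\!\left(\frac{\xi}{\sqrt{m_n}}\right).
\end{equation}

\begin{theorem}[The cubic tail boundary]\label{thm:main}
Suppose the symmetric law of $\xi$ has variance one and $\E|\xi|^p<\infty$ for some $p>2$. The following statements hold for either program.
\begin{enumerate}
\item[(i)] One has $(N_n-m_n)/(\varsigma\sqrt n)\Rightarrow Z$ if and only if
\begin{equation}\label{eq:tail}
 t^3\,\Pp(|\xi|>t)\longrightarrow0\qquad(t\to\infty).
\end{equation}
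Equivalently, \eqref{eq:tail} holds exactly when the recovery probabilities differ from those for Gaussian entries by $o(1)$, uniformly in $m$.
\item[(ii)] If every moment of order below three is finite, then $(N_n-m_n-\Delta_n)/(\varsigma\sqrt n)\Rightarrow Z$.
\item[(iii)] Suppose $\Pp(|\xi|>t)\sim ct^{-\alpha}$ with $c>0$ and $2<\alpha\le3$. Evaluate the constants at the limit of $\rho$, and put
\[
 s_\alpha=c\,\psi^{1-\alpha/2}\int_0^\infty\Lambda'(\tau)\,\tau^{-\alpha}\,d\tau\in(0,\infty).
\]
If $\alpha=3$, then $(N_n-m_n)/\sqrt n\Rightarrow s_3+\varsigma Z$. If $\alpha<3$, then $(N_n-m_n)/n^{2-\alpha/2}\to s_\alpha$ in probability.
\end{enumerate}
\end{theorem}

The exponent three comes from a count. An entry $\tau\sqrt{m_n}$ lengthens its column by a factor of about $\sqrt{1+\tau^2}$. This is equivalent to dividing the $\ell_1$ weight of that coordinate by the same factor. The change helps on the support of $x^\star$ and hurts off it. On average it hurts, because $\lambda$ minimizes $F$. There are of order $n^2\Pp(|\xi|>\sqrt n)$ such entries, and they become visible when this number reaches $\sqrt n$. Condition \eqref{eq:tail} plays the part that the quartic tail condition of Lee and Yin plays at the spectral edge of a Wigner matrix \cite{LY}.

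All three statements follow from one estimate. Put $K(t)=\E\min(\xi^4,t^4)$. The bounds on $F''$ give $\Lambda(\tau)\asymp\min(\tau^4,1)$, so
\begin{equation}\label{eq:order}
 \Delta_n\asymp K(\sqrt n).
\end{equation}

\begin{theorem}\label{thm:estimate}
Suppose the symmetric law of $\xi$ has variance one and $\E|\xi|^p<\infty$, where $2<p\le3$. Fix $0<\gamma\le(p-2)/240$, and put
\[
 R_n=\sqrt n+n^{\gamma/2}K(n^{1/2-\gamma}).
\]
Along any subsequence on which $\varsigma\sqrt n/R_n\to\sigma\ge0$,
\[
 (N_n-m_n-\Delta_n)/R_n\ \Longrightarrow\ \sigma Z .
\]
\end{theorem}

The proof has three steps. First we compare the values of two constrained games whose strategies have small coordinates (Section~\ref{sec:games}). Next we pass from approximate equilibria to exact kernels, using a few extra constraints and Zhou's sign average (Section~\ref{sec:kernels}). This handles rows without large entries. The remaining rows are absorbed into the cone, and we compute their effect on its statistical dimension (Section~\ref{sec:large}). Section~\ref{sec:proof} combines the steps.

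Below, $G$ is a standard Gaussian matrix and $g,h$ are standard Gaussian vectors. They and $Z$ are independent of one another and of all other variables. Unmarked norms are Euclidean or operator norms. High probability means probability tending to one.

\section{Comparing two games below their fluctuations}\label{sec:games}

Let $X,Y$ be nonempty compact convex sets in Euclidean spaces of dimension at most $n$. Suppose that for some unit vectors $a,b$ and some $1\le L\le\sqrt n$,
\begin{equation}\label{eq:strategies}
 a\cdot x=b\cdot y=1,\qquad \|x\|_\infty,\|y\|_\infty\le L/\sqrt n
 \qquad(x\in X,\ y\in Y).
\end{equation}
In particular $\|x\|,\|y\|\le L$. The two equalities generalize the normalization of mixed strategies. For a continuous function $f$, convex in $x$ and concave in $y$, define
\[
 W(M)=\min_{x\in X}\max_{y\in Y}\{y^\top Mx+f(x,y)\}.
\]

\begin{theorem}\label{thm:compare}
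Let $B$ have independent symmetric entries of variance one, with $\E B_{ij}^4\le K$ and $\E[B_{ij}^2;|B_{ij}|\le t_0]\ge1/2$. For every $1$-Lipschitz function $\chi$,
\[
 |\E\chi(W(B))-\E\chi(W(G))|\le CL^5\,(n^{-1/6}+Kn^{-1/2}),
\]
where $C$ depends only on $t_0$.
\end{theorem}

For bounded $L$ the bilinear term can be of order $\sqrt n$, while the fluctuations of $W(G)$ are at most of order one. The comparison of Han and Shen \cite{HS} requires neither convexity nor the equalities in \eqref{eq:strategies}, but its error exceeds these fluctuations. We also use Lindeberg replacement \cite{Cha}. The gain comes from the derivative bound in the next subsection.

We use Gordon's inequality \cite{Gordon} in the following form. For compact $X,Y$ and continuous $\cL$,
\begin{equation}\label{eq:gordon}
 \min_x\max_y\{\cL+y^\top Gx+Z\|x\|\|y\|\}\ \succeq\
 \min_x\max_y\{\cL+\|x\|\,g\cdot y+\|y\|\,h\cdot x\},
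\end{equation}
where $\succeq$ is stochastic domination. Negation gives the reverse inequality for $\max_y\min_x$. Combining this with the minimax theorem is the device of \cite{TOH}.

\subsection{A Jacobian of constant sign}

\begin{lemma}\label{lem:smooth}
Let $\cL$ be continuous and convex--concave on a product $X\times Y$ of compact convex sets. Let $u:X\to[-1,1]$ and $v:Y\to[-1,1]$ be linear, and put
\[
 w(\tau,z_1,z_2)=\min_x\max_y\{\cL+\tau uv+z_1u+z_2v\}.
\]
Let $\chi$ be $1$-Lipschitz, let $\sigma>0$, and let $Z_1,Z_2,Z_3$ be independent standard normals. Then $H(\tau)=\E\chi(w(\tau,\sigma Z_1,\sigma Z_2)+\sigma Z_3)$ is smooth, and $|H^{(l)}|\le C_l\,\sigma^{1-l}$ for every $l\ge1$.
\end{lemma}

\begin{proof}
Rescaling reduces the statement to $\sigma=1$. First suppose that $X=Y=[-1,1]$, with coordinates $u,v$. Suppose also that $\cL$ is smooth in the open square, that $\cL_{uu}>0>\cL_{vv}$ there, and that all the saddle points are interior. The saddle equations then define a diffeomorphism
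\[
 T_\tau(u,v)=-(\cL_u+\tau v,\ \cL_v+\tau u)=(z_1,z_2)
\]
from the open square onto $\R^2$. Its determinant is negative for every $\tau$. The absolute value of the determinant is therefore a polynomial in $\tau$, namely
\[
 J_\tau=\cL_{uu}|\cL_{vv}|+(\cL_{uv}+\tau)^2 .
\]
It satisfies $|\partial_\tau J_\tau|\le1+J_\tau$ and $\partial_\tau^2J_\tau=2$.

The value at the saddle is $w_0-\tau uv$, where $w_0=\cL-u\cL_u-v\cL_v$. At fixed $z_1,z_2$ we have $\partial_\tau w=uv$. Let $\varphi$ be the standard normal density on $\R^2$, and put $\bar\chi(t)=\E\chi(t+Z_3)$. Changing variables, as in the Kac--Rice formula, gives
\[
 H'(\tau)=\int_{(-1,1)^2}uv\,\bar\chi'(w_0-\tau uv)\,\varphi(T_\tau)\,J_\tau\,du\,dv .
\]
All derivatives of $\bar\chi$ are bounded, and $T_\tau$ is affine in $\tau$ with bounded slope. Hence the $l$th derivative of the integrand in $\tau$ is bounded by $C_le^{-\|T_\tau\|}(J_\tau+1)$. This majorant changes by at most a constant factor when $\tau$ moves by one, which justifies differentiation under the integral. The term containing $J_\tau$ integrates to a constant, by the same change of variables. The other term is bounded by the area of the square. This proves the special case.

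For the general case define, for $(u,v)\in\R^2$ and $Q\ge1$,
\[
 \cL_Q(u,v)=\min_x\max_y\{\cL(x,y)+Q|u-u(x)|-Q|v-v(y)|\}.
\]
This function is Lipschitz, and the minimax theorem shows that it is convex--concave. The associated game on $[-1,1]^2$ has value $w(\tau,z_1,z_2)$ once $Q\ge|\tau|+|z_1|+|z_2|$. Indeed, after the two minimizations and the two maximizations are grouped, the penalties force $v=v(y)$ and $u=u(x)$. Mollify $\cL_Q$ with uniform error at most $1/Q$, and add $(\sqrt{1-v^2}-\sqrt{1-u^2})/Q$. The special case applies to the result. The values are $1$-Lipschitz in each parameter and converge pointwise, so the corresponding functions $H$ converge pointwise. The derivative bounds pass to the limit by the Arzel\`a--Ascoli theorem.
\end{proof}

Return to \eqref{eq:strategies} and put $H_s(M)=\E\chi(W(M+\sqrt sG))$. Fix a cell $(i,j)$. The three matrices $E_1=be_j^\top$, $E_2=e_ia^\top$ and $E_3=Ln^{-1/2}ba^\top$ have Frobenius norm at most one. We can therefore write $G$ in law as $G'+3^{-1/2}\sum_lZ_lE_l$, with $G'$ Gaussian and independent of the $Z_l$. Put $u=\sqrt n\,x_j/L$ and $v=\sqrt n\,y_i/L$. The equalities in \eqref{eq:strategies} give
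\[
 y^\top\Bigl(\sum_lZ_lE_l\Bigr)x=Ln^{-1/2}(Z_1u+Z_2v+Z_3).
\]
Adding $t$ to the cell adds $(L^2t/n)uv$ to the payoff. Condition on $G'$ and apply the lemma with $\sigma=L\sqrt{s/(3n)}$. This gives, uniformly in $M$,
\begin{equation}\label{eq:fourth}
 |\partial_{ij}^4H_s(M)|\le CL^5n^{-5/2}s^{-3/2}.
\end{equation}

\subsection{The cost of a little noise}

The bound \eqref{eq:fourth} deteriorates as $s\downarrow0$, so the first portion of noise needs its own estimate. Put $t=4L\sqrt s$. Let $W_+(M)$ be the value after $t\,g\cdot y$ is added to $f$, and let $W_-(M)$ be the value after $t\,h\cdot x$ is added. Set $D(M)=\E_gW_+(M)-\E_hW_-(M)$.

\begin{lemma}\label{lem:noise}
For every deterministic $M$,
\[
 \E|W(M+\sqrt sG)-W(M)|\le\tfrac14D(M)+4L^2\sqrt s .
\]
Moreover $\E D(G)\le16L^3s\sqrt n$.
\end{lemma}

\begin{proof}
Let $\cL=y^\top Mx+f$ have a saddle $(x_0,y_0)$. By the minimax theorem and the negated form of \eqref{eq:gordon},
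\[
 \E W(M+\sqrt sG)\le L^2\sqrt s+
 \E\max_y\min_x\{\cL+\sqrt s\,\|x\|\,g\cdot y+\sqrt s\,\|y\|\,h\cdot x\}.
\]
Fix $g$, let $x_1$ be optimal for $W_+(M)$, and put $x_\theta=(1-\theta)x_0+\theta x_1$. By continuity there is $\theta\in[0,1/4]$ with $\theta t=\sqrt s\,\|x_\theta\|$. Use $x_\theta$ in the inner minimum. It does not depend on $h$, so the last term contributes at most $L^2\sqrt s$ on average. By convexity,
\[
 \max_y\{\cL(x_\theta,y)+\theta t\,g\cdot y\}\le(1-\theta)W(M)+\theta W_+(M)
 \le W(M)+\tfrac14\bigl(W_+(M)-W(M)\bigr)_+ .
\]
Since $W_+(M)-W(M)\ge t\,g\cdot y_0$, this difference has nonnegative mean, and its negative part has mean at most $tL$. Thus
\[
 \E W(M+\sqrt sG)-W(M)\le\tfrac14\bigl(\E W_+(M)-W(M)\bigr)+3L^2\sqrt s .
\]
Interchanging the players bounds the opposite difference in the same way, with the nonnegative quantity $W(M)-\E W_-(M)$. The Gaussian Poincar\'e inequality bounds the standard deviation of $W(M+\sqrt sG)$ by $L^2\sqrt s$. This proves the first assertion.

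For the second, write $y^\top Gx=y^\top G(I-aa^\top)x+(Ga)\cdot y$. The two Gaussian terms are independent. Adding $t\,g\cdot y$ has the same effect in law as multiplying $Ga$ by $\sqrt{1+t^2}$. Hence $\E W_+(G)-\E W(G)\le t^2L\sqrt n/2$. The same bound holds for the other player.
\end{proof}

\subsection{Drawing the noise from the small entries}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Fix $X,Y$ and the law of $B$. Let $\varepsilon$ be the supremum of the left side over all $f$ and $\chi$. It is finite, since $|W(M)-W(0)|\le L^2\|M\|$. Adding a linear term preserves the class of functions $f$, so $\E D(B)\le\E D(G)+2\varepsilon$. With $s_0=n^{-2/3}/4$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:first-step}
 \E|W(B+\sqrt{s_0}\,G)-W(B)|\le\varepsilon/2+CL^3n^{-1/6}.
\end{equation}

We now increase the noise and compensate by shrinking only the small entries. Put $\hat B_{ij}=B_{ij}\one_{\{|B_{ij}|\le t_0\}}$. For $s\le1/4$ define
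\[
 c_{ij}(s)=\bigl(1-s/\E\hat B_{ij}^2\bigr)^{1/2},\qquad
 B_{ij}(s)=B_{ij}+(c_{ij}(s)-1)\hat B_{ij}.
\]
The entries of $B(s)$ are symmetric, with variance $1-s$. The matrix $B(s_0)-B$ has independent centered entries of size $O(s_0)$, so its expected norm is $O(s_0\sqrt n)$. Replacing $B+\sqrt{s_0}\,G$ by $B(s_0)+\sqrt{s_0}\,G$ therefore costs $O(L^2n^{-1/6})$.

The function $H_s$ solves the heat equation. Let $\omega$ denote it as a function of cell $(i,j)$, with the other cells fixed. That cell contributes
\[
 \tfrac12\E\,\omega''(B_{ij}(s))+c_{ij}'\,\E\bigl[\hat B_{ij}\,\omega'(c_{ij}\hat B_{ij})\bigr]
\]
to the derivative of $\E H_s(B(s))$. Expand about zero. Odd moments vanish, and the multiples of $\omega''(0)$ cancel because $2c_{ij}c_{ij}'\E\hat B_{ij}^2=-1$. The remainder involves only $\E B_{ij}^2$ and $\E\hat B_{ij}^4$, so it is $O(\|\omega^{(4)}\|_\infty)$. By \eqref{eq:fourth},
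\[
 |\E H_{1/4}(B(1/4))-\E H_{s_0}(B(s_0))|
 \le CL^5n^{-1/2}\int_{s_0}^{1/4}s^{-3/2}\,ds\le CL^5n^{-1/6}.
\]

Finally, replace the entries of $B(1/4)$ one at a time by centered normals of variance $3/4$. Three moments match, so \eqref{eq:fourth} at $s=1/4$ bounds the total error by $CL^5Kn^{-1/2}$. Together with \eqref{eq:first-step}, these estimates give $\varepsilon\le\varepsilon/2+CL^5(n^{-1/6}+Kn^{-1/2})$.
\end{proof}

\section{From approximate equilibria to exact kernels}\label{sec:kernels}

In this section the entries of $B$ are independent and identically distributed, symmetric and of variance one. Their law may depend on $n$. For fixed $t_0$, fixed $0<\zeta\le1/40$ and a sequence $R=o(n)$, we assume
\begin{equation}\label{eq:light}
 \E[B_{ij}^2;|B_{ij}|\le t_0]\ge\tfrac12,\qquad
 |B_{ij}|\le n^{1/2-\zeta},\qquad
 R\ge\max\{\sqrt n,\ n^{8\zeta}\,\E B_{ij}^4\}.
\end{equation}
Put $\ell=\lceil Rn^{-\zeta/2}\rceil$, $\epsilon=\lceil Rn^{-3\zeta/4}\rceil$ and $L_0=\log^2n$.

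\subsection{Gaussian cones and flat vectors}

All cones are closed and convex. For a cone $\cC\subset\R^d$, write $\cC^\circ$ for its polar and $\Pi_\cC$ for the metric projection. Let $V_\cC$ be the integer random variable whose law is given by the conic intrinsic volumes, and put $\delta(\cC)=\E V_\cC$. Such variables are always taken independent. We use the following facts from \cite[Section 5]{ALMT} and \cite[Section 1]{GNP}.

\begin{enumerate}
\item[(a)] The variable $\|\Pi_\cC g\|^2$ is chi-squared with $V_\cC$ degrees of freedom. Thus $\delta(\cC)=\E\|\Pi_\cC g\|^2$ and $\Var V_\cC=\Var\|\Pi_\cC g\|^2-2\delta(\cC)$. This variance is at most $2\delta(\cC)$. Also $V_{\cC^\circ}$ has the law of $d-V_\cC$, and the variables add under products of cones.
\item[(b)] If $\delta(\cC)\to\infty$ and $\liminf\Var V_\cC/\delta(\cC)>0$, then $V_\cC$ is asymptotically normal after standardization \cite[Theorem 1.1]{GNP}.
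\item[(c)] Suppose $\cC$ is not a subspace, and let $U$ be a uniform rotation. For every cone $\mathcal E\subset\R^d$,
\[
 \Pp(\cC\cap U\mathcal E\ne\{0\})=\sum_j\Pp(V_{\mathcal E}=j)\,\Pp(\cC\cap U\R^j\ne\{0\}).
\]
A uniform subspace of codimension $m$ meets $\cC\setminus\{0\}$ with probability at least $\Pp(V_\cC>m)$.
\end{enumerate}

For a nonzero pointed cone $\cC$ and any cone $\cD$, fact (c) gives
\begin{equation}\label{eq:kinematic}
 \Pp(Gx\in\cD^\circ\text{ for some }x\in\cC\setminus\{0\})\ge\Pp(V_\cC>V_\cD).
\end{equation}
Indeed, we may rotate $\cD^\circ$ uniformly and condition on $G$. If $\ker G\cap\cC=\{0\}$, then $G\cC$ is closed and pointed. By (c), the rotated cone may then be replaced by a uniform subspace of dimension $V_{\cD^\circ}$. If $\ker G\cap\cC\ne\{0\}$, the event holds both before and after this replacement. After the replacement we are imposing $V_\cD$ independent Gaussian equations on $\cC$.

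An \emph{axis} of $\cC$ is a unit vector $a$ with $-a\in\cC^\circ$ and $\|a\|_\infty\le L_0/\sqrt n$. Given an axis, define
\[
 \cC^-=\Bigl\{x\in\cC:\|x\|_\infty\le\frac{L_0}{\sqrt n}\,a\cdot x\Bigr\},\qquad
 \cC^+=\Bigl\{w\in\cC^\circ:\|w\|_\infty\le-\frac{L_0}{\sqrt n}\,a\cdot w\Bigr\}^{\circ}.
\]
Then $\cC^-\subset\cC\subset\cC^+$, and $\cC^-$ is pointed.

\begin{proposition}\label{prop:transfer}
Let $\cC,\cD$ be cones in dimensions at most $2n$, with axes $a,b$. Suppose $\delta(\cC^-)$ and $\delta(\cD^-)$ are at least a fixed positive multiple of $n$ and differ by $O(R)$. Put $X=\{x\in\cC^-:a\cdot x=1\}$. With probability at least $\Pp(V_{\cC^-}>V_{\cD^+}+\ell)-o(1)$,
\begin{equation}\label{eq:win}
 \text{for every nonzero }y\in\cD\text{ there is }x\in X\text{ with }y^\top Bx<0 .
\end{equation}
\end{proposition}

The vectors $y$ in \eqref{eq:win} may have large coordinates, which Theorem~\ref{thm:compare} excludes. We deal with these coordinates first.

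\subsection{Extra constraints leave room for a repair}

A set that nearly satisfies $\ell$ further equations must be wide, and a wide set contains a reply to every sparse strategy. This is a sprinkling argument, related to the $\ell_1$ quotient property of random matrices \cite{Woj}. Keep the setting of Proposition~\ref{prop:transfer}. Let $\Gamma$ consist of $\ell$ independent Gaussian rows, and put $\mathcal W=\{w\in\cD^\circ:\|w\|_\infty\le\log^8n\}$.

\begin{lemma}\label{lem:repair}
With high probability the following implication holds. If $\|Bx-w\|_1+\|\Gamma x\|_1\le\epsilon$ for some $x\in X$ and $w\in\mathcal W$, then \eqref{eq:win} holds.
\end{lemma}

\begin{proof}
On $X$ we have $1\le\|x\|\le2L_0$. For a set $H$ of rows put
\[
 X_H=\{x\in X:\|(Bx-w)_{H^c}\|_1\le\epsilon\text{ for some }w\in\mathcal W\},
 \qquad \omega_H=\E_g\sup_{x\in X_H}g\cdot x .
\]
The set $X_H$ contains $X_\varnothing$ and is independent of the rows in $H$.

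Condition on $B$, and suppose that $X_\varnothing$ is nonempty and $\omega_\varnothing\le\sqrt\ell/4$. Apply \eqref{eq:gordon} on $X_\varnothing\times[-1,1]^\ell$, and choose $y$ to be the sign vector of $g$. The right side is at least $\|g\|_1-\sqrt\ell\sup_{X_\varnothing}(-h\cdot x)$. By Gaussian concentration this exceeds $\ell/2$ with high probability. The term containing $Z$ is $o_\Pp(\ell)$. Hence $\min_{X_\varnothing}\|\Gamma x\|_1>\epsilon$ with high probability, uniformly in $B$. It therefore suffices to prove \eqref{eq:win} with high probability on the event $\omega_\varnothing>\sqrt\ell/4$.

Fix $H$ with $|H|=\epsilon$ and a unit vector $\theta$ supported on $H$. Condition on the other rows, and assume $\omega_H>\sqrt\ell/4$. Let $\hat B$ be the truncation of $B$ at $t_0$, and put $Q=\max_{X_H}(-\theta^\top\hat Bx)$. The coordinates of $\hat B^\top\theta$ are independent, symmetric and identically distributed. They have variance at least $1/2$ and bounded fourth moment, so their first absolute moment is bounded below. Let $e$ be a vector of fair signs. Jensen's inequality and the contraction principle give
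\[
 \E Q\ge c\,\E\max_{X_H}e\cdot x\ge c\,\omega_H/\E\|g\|_\infty\ge4T,
 \qquad T=c'\sqrt{\ell/\log n}.
\]
Changing the entry in cell $(i,j)$ changes $Q$ by at most $2t_0|\theta_i|L_0/\sqrt n$. The bounded differences inequality gives $\Pp(Q<3T)\le e^{-cT^2/L_0^2}$.

By Bernstein's inequality, every row of $B$ has squared norm at most $4n$ with high probability. This event depends only on the absolute values of the entries. Condition further on those values and on $\hat B$, and fix a maximizer $x$ for $Q$. The signs of $B-\hat B$ on $H$ remain fair and independent. On the event just described, Hoeffding's inequality bounds the probability of $|\theta^\top(B-\hat B)x|>T$ by $2e^{-cT^2/L_0^2}$.

There are at most $e^{C\epsilon\log n}$ choices of $H$ and of $\theta$ in an $n^{-2}$-net. Since $\ell/\epsilon$ is a positive power of $n$, a union bound applies. The bound on the row norms controls the error of the net. Thus, with high probability on $\{\omega_\varnothing>\sqrt\ell/4\}$, every such $H$ and every unit $\theta$ supported on it admit $x\in X_H$ with $\theta^\top Bx\le-T$.

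Given a nonzero $y\in\cD$, let $H$ hold its $\epsilon$ largest coordinates in absolute value. The other coordinates are at most $\|y_H\|/\sqrt\epsilon$ in absolute value. Choose $x$ for $\theta=y_H/\|y_H\|$, and let $w$ witness $x\in X_H$. Since $y\cdot w\le0$,
\[
 y^\top Bx\le y_H\cdot(Bx)_H+y_{H^c}\cdot(Bx-w)_{H^c}-y_H\cdot w_H
 \le\|y_H\|\bigl(-T+\sqrt\epsilon+\sqrt\epsilon\log^8n\bigr)<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $\tilde B$ be $B$ with the rows $\Gamma$ appended. Extend $b$ and the vectors of $\cD$ and $\cD^\circ$ by $\ell$ zeros. Put $\mathcal W_0=\{w\in\cD^\circ:\|w\|_\infty\le\log^5n\}$. In the extended space put $Y_L=\{y:b\cdot y=1,\ \|y\|_\infty\le L/\sqrt n\}$. The minimax theorem and linear programming duality give
\begin{align}
 W_L(M)&:=\min_{x\in X}\max_{y\in Y_L}\Bigl\{y^\top Mx-\max_{w\in\mathcal W_0}y\cdot w\Bigr\}\notag\\
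 &\phantom{:}=\min_{x\in X,\ w\in\mathcal W_0,\ \mu\in\R}
 \Bigl\{\mu+\frac L{\sqrt n}\|Mx-w-\mu b\|_1\Bigr\}.\label{eq:dual}
\end{align}
Take $L=n^\zeta$. We bound $W_{2L}(G)$ from above and $W_L(G)$ from below.

Apply \eqref{eq:kinematic} to $\cC^-$ and $\cD^+\times\R^\ell$. With probability at least $\Pp(V_{\cC^-}>V_{\cD^+}+\ell)$, some $x\in X$ has $Gx\in(\cD^+)^\circ\times\{0\}$. Such a vector satisfies $\|Gx\|_\infty\le2L_0^2\|G\|/\sqrt n$, and $\|G\|=O(\sqrt n)$ with high probability. Then $Gx\in\mathcal W_0$ and $W_{2L}(G)\le0$.

For the lower bound restrict $y$ to $\{y\in\cD^-:b\cdot y=1\}$. On this set the term containing $w$ vanishes and $\|y\|\le2L_0$. In \eqref{eq:gordon}, choose $y$ proportional to $\Pi_{\cD^-}g$. The auxiliary payoff is at least
\[
 \|x\|\|y\|\bigl(\|\Pi_{\cD^-}g\|-\|\Pi_{\cC^-}(-h)\|\bigr).
\]
Each projection has norm $\sqrt\delta+O_\Pp(1)$, so the difference is $O_\Pp(R/\sqrt n)$. Thus $W_L(G)\ge-T$ with high probability, where now $T=Rn^{-1/2}\log^5n$.

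Apply Theorem~\ref{thm:compare} to $\tilde B$, with $3n$ in place of $n$ and $4L$ in place of $L$. By \eqref{eq:light} its error is $o(\nu)$, where $\nu=Rn^{-1/2-\zeta}$. Consequently, with the probability stated in the proposition,
\[
 -2T\le W_L(\tilde B)\le W_{2L}(\tilde B)\le\nu .
\]
Let $(x,w,\mu)$ attain \eqref{eq:dual} for $W_{2L}(\tilde B)$. Using the same triple for $W_L(\tilde B)$ gives
\[
 \|\tilde Bx-w-\mu b\|_1\le3T\sqrt n/L=o(\epsilon),\qquad -8T\le\mu\le\nu .
\]
If $\mu\le0$, then $w+\mu b\in\mathcal W$, because $b$ is an axis. If $\mu>0$, then $\|\mu b\|_1\le\nu\sqrt{2n}=o(\epsilon)$. In either case Lemma~\ref{lem:repair} applies.
\end{proof}

\subsection{Exchanging equations for inequalities}

A system of equations corresponds to $\cD=\R^m$, which has no axis. We supply one through the sign average in the proof of \cite[Proposition 5.1]{Zhou}. Let $\iota(S)$ indicate that the set $S$ is nonempty. For any $S$ and any linear form $f$,
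\begin{equation}\label{eq:signs}
 \iota(S\cap\{f\le0\})+\iota(S\cap\{f\ge0\})\ge\iota(S)+\iota(S\cap\{f=0\}).
\end{equation}
For convex $S$ equality holds, since a segment joining the two sides crosses the hyperplane. Thus an inequality with a random orientation acts like an equation imposed with probability one half.

\begin{proposition}\label{prop:kernel}
Assume \eqref{eq:light}. Let $\cC\subset\R^n$ have an axis, and let $d$ be at least a fixed positive multiple of $n$. Suppose $(V_{\cC^-}-d)/R$ and $(V_{\cC^+}-d)/R$ converge in law to the same variable $U$. Let $N(\cC)$ be the least number of rows of $B$ whose common kernel meets $\cC$ only at zero. Then $(N(\cC)-d)/R\Rightarrow U$.
\end{proposition}

\begin{proof}
Fix a continuity point $t$ of the law of $U$. Put $m=\lfloor d+tR\rfloor$ and $m'=\lfloor n/\log n\rfloor$. Let $\cD=\R^{m-m'}\times\R_+^{2m'}$, with the normalized indicator of the last $2m'$ coordinates as its axis. Then $V_\cD$ has the law of $m-m'+\operatorname{Bin}(2m',1/2)$.

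Outside an event of probability $O(n^{-10})$ we have $\Pi_\cD g\in\cD^-$ and $\Pi_{\cD^\circ}g\in(\cD^+)^\circ$. The projections of $g$ on $\cD^-,\cD,\cD^+$ then coincide. By (a), each of $V_{\cD^-},V_\cD,V_{\cD^+}$ has mean $m+o(1)$ and variance $o(n)$. Also $\delta(\cC^-)=d+O(R)$, by tightness and (a).

Apply \eqref{eq:signs} successively to the last $2m'$ rows, whose signs are fair. The equality for $S=X$ and the inequality for $S=\cC\setminus\{0\}$ give
\[
 \Pp(\exists x\in X:Bx\in\cD^\circ)\le\Pp(N(\cC)>V_\cD)
 \le\Pp(\exists x\in\cC\setminus\{0\}:Bx\in\cD^\circ).
\]
By the minimax theorem, \eqref{eq:win} implies the event on the left. The version of \eqref{eq:win} for the triple $(\cD,\cC,-B^\top)$ excludes the event on the right. Two applications of Proposition~\ref{prop:transfer} give
\[
 \Pp(V_{\cC^-}>V_{\cD^+}+\ell)-o(1)\le\Pp(N(\cC)>V_\cD)
 \le\Pp(V_{\cC^+}+\ell\ge V_{\cD^-})+o(1).
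\]
Both ends tend to $\Pp(U>t)$, since $\ell=o(R)$. As $V_\cD=d+tR+o_\Pp(R)$ and $t$ was any continuity point, the conclusion follows.
\end{proof}

\section{What does a large entry cost?}\label{sec:large}

\subsection{The recovery cone}

Changing column signs preserves the law of the matrix, so assume $x^\star\ge0$. Let $I$ be its support. For $j\in I$ put $Q_j=\{1\}$. For $j\notin I$ put $Q_j=[-1,1]$ in the signed program and $Q_j=(-\infty,1]$ in the nonnegative program. Define
\[
 \phi_j(u)=\sup_{z\in Q_j}zu,\qquad \phi(x)=\sum_j\phi_j(x_j),\qquad \cC=\{\phi\le0\}.
\]
The function $\phi$ is the directional derivative of the polyhedral objective at $x^\star$. Recovery therefore holds exactly when $\ker A_m\cap\cC=\{0\}$. The vector $a=-\one_I/\sqrt k$ is an axis of $\cC$ and of every cone inside it.

Let $\eta_j(z)$ maximize $zu-u^2/2-\lambda\phi_j(u)$ over $u$. It equals $z$ minus the projection of $z$ on $\lambda Q_j$. Thus $\eta_j$ is piecewise linear, with slopes zero and one and with corners only at $\pm\lambda$. Put
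\[
 F_j(t)=\E\dist(Z,tQ_j)^2,\qquad
 \Lambda_j(\tau)=F_j\bigl(\lambda/\sqrt{1+\tau^2}\bigr)-F_j(\lambda).
\]
The functions $\Lambda_j$ are uniformly bounded. The averages of $F_j$ and $\Lambda_j$ over $j$ are $F$ and $\Lambda$.

Write $x^0=(\eta_j(g_j))_j$. We need four identities:
\begin{equation}\label{eq:identities}
 \E\|x^0\|^2=m_n,\quad \E\phi(x^0)=0,\quad
 \sum_j\E\eta_j'(g_j)=m_n,\quad \Var\|x^0\|^2=2m_n+\varsigma^2n .
\end{equation}
Put $e_l=\E(Z-\lambda)_+^l$. The first identity is the definition of $m_n$. The second is the equation $F'(\lambda)=0$, which reads $\rho\lambda=q(1-\rho)e_1$. The third follows from $g\cdot x^0=\|x^0\|^2+\lambda\phi(x^0)$ by Gaussian integration by parts. For the fourth, independence gives
\[
 n^{-1}\Var\|x^0\|^2=\rho(2+4\lambda^2)+(1-\rho)(qe_4-\kappa^2).
\]
The recursion $e_{l+1}=le_{l-1}-\lambda e_l$ gives $e_4=(3+\lambda^2)e_2-2\lambda e_1$. Substituting this and using the second identity proves the fourth.

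\subsection{An approximate Moreau decomposition}

\begin{proposition}\label{prop:large}
Fix $0<\beta\le1/12$. Let $M$ have $n$ columns and $r=O(n^{1-2\beta})$ rows. Suppose row $i$ has a prescribed entry $\tau_i\sqrt{m_n}$ in column $j_i$, where the $j_i$ are distinct and the $\tau_i$ are arbitrary. Suppose the other entries are independent, identically distributed and symmetric. Assume they have size $O(n^{1/2-\beta})$, variance $1+O(n^{-\beta})$, and first absolute moment bounded below. Put
\[
 \cC_M=\cC\cap\ker M,\qquad d=m_n-r+\sum_{i=1}^r\Lambda_{j_i}(\tau_i).
\]
Let $R\ge\sqrt n$ satisfy $rn^{-2\beta/5}=o(R)$ and $\varsigma\sqrt n/R\to\sigma$. Then, for both signs, the conditional law of $(V_{\cC_M^\pm}-d)/R$ given $M$ converges in probability to the law of $\sigma Z$.
\end{proposition}

\begin{proof}
We construct flat vectors in $\cC_M$ and in its polar that are orthogonal and nearly sum to $g$. As in a cavity calculation, each large entry is solved against the field produced by the rest of its row.

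Let $J=\{j_1,\dots,j_r\}$ and $\theta=n^{-2\beta/5}$. Write $M/\sqrt{m_n}=S+B$, where $S$ holds the prescribed entries and $B$ holds the others. In this proof a subscript on $B$ selects columns. Put
\[
 z=B_{J^c}x^0_{J^c},\qquad
 u_i=\frac{\eta_{j_i}(g_{j_i}-\tau_iz_i)}{1+\tau_i^2},\qquad
 y_i=z_i+\tau_iu_i,\qquad w=B^\top y .
\]
Since $\phi_j$ is positively homogeneous, $g_{j_i}-\tau_iz_i-(1+\tau_i^2)u_i\in\lambda\,\partial\phi_{j_i}(u_i)$. This says that $u_i=\eta_{j_i}(g_{j_i}-\tau_iy_i)$. Define $x$ by $x_{j_i}=u_i$, and by $x_j=\eta_j(g_j-w_j)$ for $j\notin J$.

\emph{Size estimates.} All the bounds that follow hold with high probability in $(M,g)$. Bernstein's inequality gives $\|g\|_\infty,\|z\|_\infty\le\log n$. It also gives $\max_j\|B_j\|^2=O(n^{-2\beta}\log n)$, and the same bound in expectation. Each of $|u_i|$ and $|\tau_iu_i|$ is at most $|g_{j_i}|+|z_i|+\lambda$. Thus $\|u\|_\infty,\|y\|_\infty=O(\log n)$, whatever the values of the $\tau_i$.

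The number $y_i$ is a $1$-Lipschitz function of $z_i$. Recomputing it with column $j$ of $B$ set to zero changes it by at most $|B_{ij}x^0_j|$, and makes it independent of that column. Hoeffding's inequality for the signs in the column then gives $\|w\|_\infty\le n^{-\beta+o(1)}$.

Define two sets that depend only on $g$:
\[
 P=\{j\notin J:\eta_j'(g_j)=1\},\qquad
 T=\{j\notin J:\bigl||g_j|-\lambda\bigr|\le n^{-9\beta/10}\}.
\]
By \eqref{eq:identities}, $|P|=m_n+O(r+\sqrt n\log n)$. Also $|T|=O(n^{1-9\beta/10})$. For a set $U$ of columns that is independent of $B$, put $\Sigma=B_UB_U^\top$ and $\nu=\log n\cdot\E\max_j\|B_j\|^2$. Rudelson's inequality for independent vectors \cite{Rud} states that $\E\|\Sigma-\E\Sigma\|\le C(\nu+\sqrt{\nu\|\E\Sigma\|})$. Apply it conditionally on $g$ to $P$, $T$, $J$ and the full set of columns. This gives
\begin{equation}\label{eq:norms}
 \|B_PB_P^\top-\mathrm{Id}\|+\|B_T\|^2+\|B_J\|^2=O(n^{-9\beta/10}),\qquad \|B\|=O(1).
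\end{equation}

\emph{The constraints nearly hold.} For $j\notin J\cup T$, no corner lies between $g_j$ and $g_j-w_j$. Hence $x_j=x_j^0-\one_P(j)w_j+e_j$ off $J$, where $|e_j|\le|w_j|\one_T(j)$. Since $Sx+z=y$, we obtain
\[
 (S+B)x=(\mathrm{Id}-B_PB_P^\top)y+B_Ju+B_Te_T .
\]
By \eqref{eq:norms} this vector has norm at most $\theta\sqrt r$.

Similarly, let $s_j\in\{0,\pm1\}$ be the derivative of $\phi_j\circ\eta_j$ at $g_j$. Then
\[
 \phi(x)=\phi(x^0)-y\cdot B_{J^c}s_{J^c}+O(\|w_T\|_1+r\log n).
\]
Here $|\phi(x^0)|\le\sqrt n\log n$ by \eqref{eq:identities}, and $\|B_{J^c}s_{J^c}\|_\infty\le\log n$ by Bernstein's inequality. Also $\|w_T\|_1\le\sqrt n\,\|B_T\|\|y\|$. Therefore $|\phi(x)|/\sqrt n\le\log n+\theta\sqrt r$.

\emph{An exact correction.} We remove both errors by a flat vector supported on $I\setminus J$, as in a Kashin representation \cite{LV}. For $j\in I\setminus J$ put $X_j=(n^{-1/2},B_j)\in\R^{r+1}$. Symmetry and the inequalities of Jensen and Khintchine give $\E|X_j\cdot\omega|\ge c/\sqrt n$ for every unit vector $\omega$. Symmetrization and contraction give
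\[
 \E\sup_{\|\omega\|=1}\Bigl|\sum_j\bigl(|X_j\cdot\omega|-\E|X_j\cdot\omega|\bigr)\Bigr|
 \le4\Bigl(\sum_j\E\|X_j\|^2\Bigr)^{1/2}=o(\sqrt n).
\]
Thus the convex set $\{\sum_jv_jX_j:\|v\|_\infty\le1\}$ contains a centered ball of radius $c'\sqrt n$. The function $\phi$ is linear in the coordinates of $I$. There is therefore a vector $v$, supported on $I\setminus J$, such that $\tilde x=x+v$ satisfies
\[
 M\tilde x=0,\qquad \phi(\tilde x)=0,\qquad
 \|v\|\le\sqrt n\,\|v\|_\infty=O(\log n+\theta\sqrt r).
\]

By construction, $g-S^\top y-w_{J^c}-x=\lambda z^*$ with $z^*\in\prod_jQ_j$ and $z^*\cdot x=\phi(x)$. Here $w_{J^c}$ and $w_J$ are padded by zeros. Put
\[
 \pi=(S+B)^\top y+\lambda z^*=g-x+w_J .
\]
Then $\pi\in\cC_M^\circ$ and $\pi\cdot\tilde x=\lambda\phi(\tilde x)=0$. Both $\tilde x$ and $\pi$ have coordinates of size $O(\log n)$. Both $a\cdot\tilde x$ and $-a\cdot\pi$ equal $\lambda\sqrt k+o(\sqrt n)$, since $\|x-x^0\|+\|v\|+\|w_J\|=o(\sqrt n)$. Hence $\tilde x\in\cC_M^-$ and $\pi\in(\cC_M^+)^\circ$.

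Let $\cC_*$ be either of the cones $\cC_M^\pm$. It contains $\tilde x$, and its polar contains $\pi$. Consequently
\begin{equation}\label{eq:sandwich}
 \|g-\pi\|^2-\|v+w_J\|^2=2g\cdot\tilde x-\|\tilde x\|^2
 \le\|\Pi_{\cC_*}g\|^2\le\|g-\pi\|^2 .
\end{equation}
The gap is $O(\log^2n+\theta^2r)=o(R)$.

\emph{The length of the projection.} The function $\eta_j^2$ has derivative $2\eta_j$. Expanding it to second order and using \eqref{eq:norms} gives
\[
 \|x_{J^c}\|^2=\|x^0_{J^c}\|^2-2z\cdot y+\|w_P\|^2+O(\|w_T\|^2)
 =\|x^0_{J^c}\|^2-2z\cdot y+\|y\|^2+O(\theta r).
\]
On $J$ we have $\|u-w_J\|^2=\|u\|^2+O(\theta r)$. Substitution of $u$ and $y$ yields
\[
 \|g-\pi\|^2=\|x^0\|^2+O(\theta r)+\sum_{i=1}^r
 \left[\frac{\eta_{j_i}(g_{j_i}-\tau_iz_i)^2}{1+\tau_i^2}-\eta_{j_i}(g_{j_i})^2-z_i^2\right].
\]
Given $g_{J^c}$, the summands are independent. Each $z_i$ has variance $1+O(n^{-\beta})$ and is a sum of independent terms of size at most $n^{-\beta+o(1)}$. The $i$th summand has derivative $O(1+|z_i|+|g_{j_i}|)$ in $z_i$, uniformly in $\tau_i$. By the Berry--Esseen theorem and Bernstein's tail bound, replacing $z_i$ by a standard normal changes its mean by at most $n^{-\beta+o(1)}$. After this replacement, $g_{j_i}-\tau_iz_i$ is normal with variance $1+\tau_i^2$, and the mean is exactly $\Lambda_{j_i}(\tau_i)-1$. The variances of the summands are bounded, and $r=o(n)$. With \eqref{eq:sandwich}, this proves
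\begin{equation}\label{eq:length}
 \|\Pi_{\cC_*}g\|^2-d=\|x^0\|^2-m_n+o_\Pp(R).
\end{equation}

By passing to subsequences we may fix the matrices $M$ and assume that \eqref{eq:length} holds in probability over $g$. Both norms are $1$-Lipschitz in $g$. Their centered squares, divided by $\sqrt n$, therefore have bounded fourth moments. By uniform integrability and \eqref{eq:identities}, $\delta(\cC_*)=d+o(R)$. If $\sigma=0$, the variance bound in (a) finishes the proof. If $\sigma>0$, then $R\asymp\sqrt n$. The variances in \eqref{eq:length} then agree up to $o(n)$, and (a) gives $\Var V_{\cC_*}=\varsigma^2n+o(n)$. Now apply (b).
\end{proof}

\section{Counting the large entries}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Put $\beta=(p-2)/12$, so that $\gamma\le\beta/20$. Introduce two cutoffs $t_1=n^{1/2-\gamma}$ and $t_2=n^{1/2-\beta}$, and let $\pi_l=\Pp(|\xi|>t_l)$. Write $R=R_n$. The moment assumption gives
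\[
 n\pi_1\le n\pi_2=O(n^{-3\beta}),\qquad \E[\xi^2;|\xi|>t_2]=O(n^{-\beta}),
 \qquad R+\Delta_n=o(n).
\]
The definition of $K$ and \eqref{eq:order} give
\begin{equation}\label{eq:counts}
 n^2\pi_1+\Delta_n=O(n^{4\gamma}K(t_1)),\qquad
 n^{4\gamma-2\beta/5}K(t_1)\le K(t_1)=o(R).
\end{equation}
Fix a continuity point $t$ of the law of $\sigma Z$, and put $m=\lfloor m_n+\Delta_n+tR\rfloor$. For large $n$ we have $m\le n$. We must show that recovery from $A_m$ has probability tending to $\Pp(\sigma Z\le t)$.

Call a row \emph{light} if all its entries are at most $t_1$ in absolute value. In the other rows, \emph{mark} every entry larger than $t_2$ in absolute value. A marked entry is \emph{isolated} if no other marked entry shares its row or column. An isolated entry must exceed $t_1$ in absolute value.

A given cell is marked with probability at most $\pi_1+n\pi_1\pi_2\le2\pi_1$. It is marked together with another cell in its row with probability at most $2n\pi_1\pi_2$. The corresponding probability for its column is at most $4n\pi_1^2$. By \eqref{eq:counts}, the number of marked entries that are not isolated is $o_\Pp(R)$. The number $r$ of isolated entries is $O_\Pp(n^2\pi_1)$. Hence $r\le n^{1-2\beta}$ with high probability, and $rn^{-2\beta/5}=o_\Pp(R)$.

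Consider the sum of $\Lambda_j(A_{ij}/\sqrt{m_n})$ over the cells with $|A_{ij}|>t_1$. Its variance is $O(n^2\pi_1)=o(n)$. Its mean is
\[
 mn\,\E\bigl[\Lambda(\xi/\sqrt{m_n});|\xi|>t_1\bigr]
 =\Delta_n+O(K(t_1))+O(|m-m_n|\,n\pi_1)=\Delta_n+o(R).
\]
Restricting the sum to isolated entries changes it by $o_\Pp(R)$. Let $d$ be the number in Proposition~\ref{prop:large} for the rows with an isolated entry. Then $d=m_n-r+\Delta_n+o_\Pp(R)$, and so
\begin{equation}\label{eq:light-count}
 \#\{\text{light rows}\}=m-r-o_\Pp(R)=d+tR+o_\Pp(R).
\end{equation}

Condition on the positions and values of the marked entries. The other entries remain independent. In light rows they have the law of $\xi$ given $|\xi|\le t_1$. After rescaling to variance one, this law satisfies \eqref{eq:light} with $\zeta=\gamma/20$. In the other rows they have the law of $\xi$ given $|\xi|\le t_2$, which satisfies the assumptions of Proposition~\ref{prop:large}. We apply that proposition and then Proposition~\ref{prop:kernel} to two modified problems. Their hypotheses hold in probability, which suffices by passage to almost surely convergent subsequences.

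First discard every row that contains a marked entry that is not isolated. This can only hinder recovery. Let $M$ consist of the $r$ rows with an isolated entry. The two propositions give $(N(\cC_M)-d)/R\Rightarrow\sigma Z$ for the light rows. By \eqref{eq:light-count}, the modified recovery probability tends to $\Pp(\sigma Z\le t)$.

Next keep all rows, but delete every column that contains a marked entry that is not isolated. This restricts $\cC$ to a coordinate subspace, so it can only help recovery. The result is a problem of the same form, with $n$ and $k$ reduced by $o_\Pp(R)$. The rows that were discarded before now have no marked entries. In each of them, prescribe the realized entry in a new column, so that Proposition~\ref{prop:large} applies to all rows that are not light. In the new problem $m_n$ changes by $o_\Pp(R)$, while $\lambda$, $\varsigma$ and $\log m_n$ change by $o_\Pp(R/n)$. Each $\Lambda_j$ is bounded and uniformly Lipschitz in $\lambda$ and $\log|\tau|$. Thus $d$ changes by $o_\Pp(R)$, and the recovery probability again tends to $\Pp(\sigma Z\le t)$. The original probability lies between the two modified ones.
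\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $p\le3$. Fix $\gamma$ as in Theorem~\ref{thm:estimate}. If every moment below the third is finite, then $K(t)\le t^{1+o(1)}$ and $R_n\sim\sqrt n$. This proves (ii). Under \eqref{eq:tail} those moments are finite, and
\[
 K(t)=\int_0^t4s^3\,\Pp(|\xi|>s)\,ds=o(t).
\]
Then $\Delta_n=o(\sqrt n)$ by \eqref{eq:order}, which proves sufficiency in (i).

Suppose \eqref{eq:tail} fails. The function $K$ is increasing and $K(t)\ge t^4\Pp(|\xi|>t)$. Hence $K(\sqrt l)\ge c\sqrt l$ for some $c>0$ and infinitely many integers $l$. For each such $l$, choose $n\le l$ to maximize $K(\sqrt n)/n^{9/20}$. Then
\[
 K(\sqrt n)\ge c\,n^{9/20}l^{1/20}\ge c\sqrt n,
\]
and the first inequality forces $n\to\infty$. Maximality, applied at $\lceil n^{1-2\gamma}\rceil$, gives $K(n^{1/2-\gamma})\le2n^{-9\gamma/10}K(\sqrt n)$. Along these dimensions we therefore have $\Delta_n\ge c'R_n$. Pass to a subsequence on which $\varsigma\sqrt n/R_n\to\sigma$. Theorem~\ref{thm:estimate} gives
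\[
 \limsup\Pp(N_n\le m_n)\le\Pp(\sigma Z\le-c')<\tfrac12 .
\]
This proves necessity. Gaussian entries satisfy \eqref{eq:tail}, and distribution functions converge uniformly when their limit is continuous. The second formulation of (i) follows.

For (iii), write
\[
 \Delta_n=n\,m_n\int_0^\infty\Lambda'(\tau)\,\Pp(|\xi|>\tau\sqrt{m_n})\,d\tau .
\]
The function $\Lambda'$ is positive on $(0,\infty)$ and is $O(\min(\tau^3,\tau^{-2}))$. Dominated convergence gives $\Delta_n\sim s_\alpha n^{2-\alpha/2}$. The case $\alpha=3$ now follows from (ii). If $\alpha<3$, then $K(t)\asymp t^{4-\alpha}$ gives $R_n=o(\Delta_n)$, and Theorem~\ref{thm:estimate} applies.
\end{proof}

\section{What the argument uses from the law}

\paragraph{Symmetry.}
Symmetry cancels the third moment in Theorem~\ref{thm:compare} and keeps every truncation centered. It also supplies the fair signs used in Lemma~\ref{lem:repair} and in \eqref{eq:signs}. We make no claim for asymmetric laws.

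\paragraph{A moment above two.}
This assumption makes the rows with large entries a polynomially small fraction of all rows. Most large entries are then isolated, and their costs add. The assumption follows from \eqref{eq:tail}, so in part (i) it restricts only the necessity statement. Laws with finite variance and no higher moment are not covered.

\paragraph{The shape below the cubic tail.}
For $2<\alpha<3$, Theorem~\ref{thm:main} identifies the leading displacement, which exceeds the Gaussian window by a power of $n$. It does not give the profile about the displaced center. Whether that profile remains normal with variance $\varsigma^2n$ throughout this range is left open.

\end{document}
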